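# Imitating an Intensity Dot Product Graph: Block Models and Sphere Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

An Intensity Dot Product Graph (IDPG) with a continuous intensity has no exact representation as a block model, or as a digraphon of bounded variation. We ask how complex such a model must be to pass for the IDPG on $n$ nodes, against every statistical test. In latent dimension $d$, the least number of blocks has order $(n\log n)^d$ and the least variation has order $(n\log n)^{d-1/2}$. For piecewise smooth intensities, the leading constant for blocks is the Fisher volume of the support times a factor lying between two sphere packing constants. These constants coincide for $d=1,4,12$. In those dimensions the total variation distance drops from one to zero at an explicit number of blocks, and optimal imitations are built from the triangular, $E_8$ and Leech lattices. The lower bounds hold against block models of arbitrary rank.

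## 1 Introduction

A network model has to decide whether individuals come in finitely many kinds. Stochastic block models say that they do. The Intensity Dot Product Graphs of Dalla Riva and Dalla Riva [1] instead draw individuals from a continuous intensity on a $2d$-dimensional space. A central result of [1] is that the two descriptions cannot be reconciled: a digraphon generating the same graphs at *every* size cannot have sections of bounded variation. An observed graph, however, has only one size. How many blocks, or how much variation, does it take to imitate the IDPG at that size?

Several lines of work come close to this question. Janson and Olhede [2] found the best Hölder exponent for an exact representation of a dot product graphon on $[0,1]$. Graphon estimation [3] approximates kernels by step functions in mean square, which is not the same as approximating the law of the graph. Dharmawan and Chin [4] describe rank-two models that share all small motifs. For independent samples from a one-dimensional Gaussian mixture, the number of atoms needed for indistinguishability is the *statistical degree* of Polyanskiy and Wu [5], and Ma, Wu and Yang [6] determine its worst-case order up to constant factors. These results give no leading constant. They also do not cover a graph, where nodes are observed only through each other and a competing model may change the kernel as well as the positions.

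In this paper we answer the question for perennial IDPGs. There are three contributions.

1. **Imitation by lattices.** We replace the intensity by weighted lattices adapted to the Fisher metric, and show that the resulting graph is indistinguishable from the original (Theorem 3.3).

2. **An obstruction at finite size.** We show that every block model which is not almost perfectly distinguishable from the IDPG contains an approximate cubature formula. Its number of blocks therefore obeys the Cohn–Elkies bound (Theorem 4.4).

3. **Sharp thresholds.** The bounds meet for $d=1,4,12$ (Theorem 5.1). For $d=4$, the dimension of the food web examples in [1], the threshold is $\operatorname{Vol}(\mu)\,(n\log n/8\pi^2)^4$ blocks, where $\operatorname{Vol}(\mu)$ is defined in Section 2.2. In every dimension we find the order of the least variation (Theorem 5.2).

Several tools are borrowed. Local moment matching comes from mixture theory [6, 7], and the smoothing of a lattice by noise from [8]. Our test combines an efficient score in the spirit of [9] with Fourier deconvolution [10]. Applying a packing bound in frequency space goes back to spherical designs [11]; it was recently used for stealthy point processes [12] and for polynomial sampling [13]. Lemma 4.3 is a weighted, approximate version of that argument. What is new is the reduction, in both directions and with no loss in the constant, from the law of a random graph to this Fourier problem.

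Section 2 fixes the models and constants. Sections 3 and 4 prove the upper and lower bounds, and Section 5 combines them. Sections 6 and 7 give an ecological reading and open problems. Three analytic lemmas are proved in the Appendix.

## 2 Intensity Dot Product Graphs and their imitations

### 2.1 The models

Let $B^d_+$ be the non-negative part of the closed unit ball of $\mathbb R^d$. Put $D=2d$ and $\Omega=B^d_+\times B^d_+$, with interior $\Omega^\circ$. We write points of $\mathbb R^D$ as $x=(g,r)=(g(x),r(x))$.

A perennial IDPG has a Poisson number of nodes, with mean $\Lambda$. We condition on there being $n$ of them until Section 5. Their positions $x_i=(g_i,r_i)$ are independent with law $\mu$, the normalized intensity. For $i\ne j$, the edge indicators $A_{ij}$ are then independent Bernoulli variables with means $g_i\cdot r_j$. Call the law of this graph $P_n(\mu)$. **Throughout, $\mu$ has a density $f$.**

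A digraphon $W:[0,1]^2\to[0,1]$ defines $P_n(W)$ in the same way, with uniform labels $u_i$ and edge probabilities $W(u_i,u_j)$. It is a *$k$-block model* if it is a step function for a partition of $[0,1]$ into $k$ intervals. A probability measure with $k$ atoms in $\Omega$ defines such a model. With $\operatorname{var}$ denoting essential variation on $[0,1]$, set
$$\operatorname{Var}(W)=\int_0^1\big[\operatorname{var}W(\cdot,u)+\operatorname{var}W(u,\cdot)\big]\,du .$$

**Definition 2.1 (Imitation).** For $\varepsilon\in(0,1)$, a digraphon $W$ is an *$\varepsilon$-imitation* if $\operatorname{TV}(P_n(W),P_n(\mu))\le\varepsilon$. Let $k_n(\varepsilon)$ be the least number of blocks of an $\varepsilon$-imitation. Let $V_n(\varepsilon)$ be the infimum of $\operatorname{Var}(W)$ over all $\varepsilon$-imitations.

### 2.2 The Fisher volume

Let $v(p)=p(1-p)$, and read $0/0$ as $0$. The two possible edges between $x\in\Omega^\circ$ and a known position $x'=(g',r')$ carry the following Fisher information about $x$:
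$$\iota(x,x')=\operatorname{diag}\Big(\frac{r'r'^{\top}}{v(g\cdot r')},\ \frac{g'g'^{\top}}{v(g'\cdot r)}\Big).$$
For $x$ in a compact subset of $\Omega^\circ$ we have $c_1|r'|\le g\cdot r'\le1-c_1$ for some $c_1>0$, and likewise for $g'\cdot r$. Hence $r'/v(g\cdot r')$ and $g'/v(g'\cdot r)$ are bounded there, and $\iota$ is jointly continuous. Define
$$I(x)=\int\iota(x,x')\,\mu(dx'),\qquad \operatorname{Vol}(\mu)=\int_{\{f>0\}}\sqrt{\det I(x)}\,dx .$$
The matrix $I(x)$ is positive definite because $\mu$ has a density.

A closed cube $Q\subset\Omega^\circ$ is *$\eta$-fine* if both of the following hold:

- it lies in the interior of a simplex contained in $\Omega$;
- for all $x\in Q$ and $x'\in\Omega$, the numbers $v(g\cdot r')$ and $v(g'\cdot r)$ are within a factor $1+\eta$ of their values when $x$ is the centre of $Q$.

All small cubes near an interior point are $\eta$-fine. So any open subset of $\Omega^\circ$ can be filled, up to arbitrarily small measure, by finitely many disjoint $\eta$-fine cubes $Q_c$. We write $(g_c,r_c)$ for their centres and $I_c=I(g_c,r_c)$. On $Q_c$, the matrix $I(x)$ is within a factor $1+\eta$ of $I_c$ in the semidefinite order $\preceq$.

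### 2.3 Two packing constants

We use $\widehat F(\xi)=\int F(x)e^{-2\pi i\xi\cdot x}dx$, and call the support of $\widehat F$ the *spectrum* of $F$.

Let $\lambda_D$ be the least covolume of a lattice in $\mathbb R^D$ whose nonzero vectors have length at least $1$. Let $\alpha_D$ be the supremum of $\widehat h(0)/h(0)$ over nonzero real even Schwartz functions with $\widehat h\ge0$ and $h(\xi)\le0$ for $|\xi|\ge1$.

Cohn and Elkies [14] showed that $0<\alpha_D\le\lambda_D$. Equality holds in three cases:
$$\alpha_2=\lambda_2=\tfrac{\sqrt3}{2},\qquad \alpha_8=\lambda_8=2^{-4},\qquad \alpha_{24}=\lambda_{24}=2^{-24}.\tag{1}$$
The last two are the theorems of [15] and [16]. The first is the computer-assisted result of the preprint [17], which we use only for the exact constant when $d=1$.

The relevant frequency will be
$$\omega_n=\frac{\sqrt{n\log n}}{2\pi}.$$

**Interpretation.** A position can be read from the graph with noise of covariance about $I^{-1}/n$. This noise damps a ripple of frequency $\xi$ in the intensity by $\exp(-2\pi^2\xi^\top I^{-1}\xi/n)$. A sample of $n$ nodes detects ripples down to amplitude $n^{-1/2}$, that is, up to $\xi^\top I^{-1}\xi=\omega_n^2$. An imitation must therefore keep its ripples outside this ellipsoid. For a lattice, this says that the dual lattice is a sphere packing.

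## 3 Imitation by lattices

We treat the bulk of the intensity with lattices and a small remainder by moment matching.

Parametrize $B^d_+$ in polar coordinates, with radius $\sin^2\theta_0$ and angles $\frac\pi2\sin^2\theta_l$ for $1\le l<d$. Two copies give an entire periodic map $\Phi:\mathbb R^D\to\Omega$. It sends $[0,\pi/2]^D$ onto $\Omega$ and is a diffeomorphism between the interiors. Thus
$$|Z|_\Phi=\operatorname{Leb}\big([0,\pi/2]^D\cap\Phi^{-1}Z\big)$$
is a finite, absolutely continuous measure on $\Omega$.

**Lemma 3.1 (Moment matching).** Let $0\le\sigma\le\mu$ be a measure carried by a compact set $Z\subset\Omega$. There are measures $\sigma_n$ on $\Omega$ of the same mass, consisting of at most $C_d(|Z|_\Phi+o(1))\,\omega_n^D$ atoms, such that $\sigma_n\to\sigma$ weakly and
$$\operatorname{TV}\big(P_n(\mu),P_n(\mu-\sigma+\sigma_n)\big)\to0 .$$

**Lemma 3.2 (Lattice smoothing).** Fix $\eta\in(0,1)$, a closed cube $Q$, a smooth probability density $w$ supported in its interior, and a positive definite matrix $J$. Consider finitely many independent observations, each with finitely many outcomes whose probabilities are affine in $x$ and positive on $Q$. Suppose their total Fisher information is at most $nJ$ on $Q$, and let $L_a(x)$ be the probability of the joint outcome $a$.

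Let $\mathcal L$ be a lattice whose nonzero dual vectors satisfy $\xi^\top J^{-1}\xi\ge(1+\eta)\omega_n^2$. For $\tau\in\mathbb R^D$ put
$$p_a=\int wL_a,\qquad p'_a=\operatorname{covol}(\mathcal L)\sum_{x\in\tau+\mathcal L}w(x)L_a(x).$$
Then $\sum_a(\sqrt{p_a}-\sqrt{p'_a})^2\le n^{-1-\eta/3}$ for all $n\ge n_0(\eta,Q,w,J)$.

The proofs are in Appendices A.1 and A.2.

Call $\mu$ *regular* if $U=\{f>0\}$ is open in $\mathbb R^D$, its boundary is Lebesgue null, and $f$ is smooth on $U$. This includes the truncated Gaussian mixtures of [1].

**Theorem 3.3 (Lattice imitation).** If $\mu$ is regular, then for every $\varepsilon\in(0,1)$,
$$\limsup_{n\to\infty}k_n(\varepsilon)/\omega_n^D\le\lambda_D\operatorname{Vol}(\mu).$$
The imitations can be taken to be IDPGs with atomic intensities on $\Omega$.

*Proof.* **Step 1: The construction.** Fix $\eta\in(0,1)$. Choose disjoint $\eta$-fine cubes $Q_c\subset U$ and nonzero smooth cutoffs $0\le\chi_c\le1$ supported in their interiors. Since $\partial U$ is null, we can arrange that $\sigma=\mu-\sum_c\chi_cf\,dx$ is carried by a compact set $Z$ with $|Z|_\Phi<\eta$. By Lemma 3.1 it suffices to imitate
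$$\mu'=\sigma_n+\sum_c\chi_cf\,dx.$$

Let $\mathcal L_0$ attain $\lambda_D$ and put $J_c=(1+\eta)^3I_c$. Let $\mathcal L_c$ be the lattice dual to $\sqrt{1+\eta}\,\omega_nJ_c^{1/2}\mathcal L_0$, and define
$$\nu=\sigma_n+\sum_c\nu_c,\qquad \nu_c=\operatorname{covol}(\mathcal L_c)\sum_{x\in\tau_c+\mathcal L_c}\chi_c(x)f(x)\,\delta_x .$$
The mass of $\nu_c$ is continuous in $\tau_c$ and has average $\int\chi_cf$. We choose $\tau_c$ so that it equals this average.

Both $\mu'$ and $\nu$ converge weakly to $\mu$. The number of atoms of $\nu$ is at most
$$\big((1+\eta)^{5d}\lambda_D\operatorname{Vol}(\mu)+C_d\eta+o(1)\big)\,\omega_n^D .$$
It remains to prove that $\operatorname{TV}(P_n(\mu'),P_n(\nu))\to0$.

**Step 2: Switching one group.** Fix a small $\beta>0$ and divide the nodes into boundedly many groups of size at most $\beta n$. Change the law of the positions from $\mu'$ to $\nu$ one group at a time. Consider the step at which a group $\Gamma$ is changed.

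Condition on the positions outside $\Gamma$. By the law of large numbers and the continuity of $\iota$, with probability tending to one,
$$\sum_{j\notin\Gamma}\iota(x,x_j)\preceq(1+\eta)^2nI_c\qquad\text{for all }c\text{ and }x\in Q_c.$$
Condition also on the mixture component of each node of $\Gamma$, and on the positions of those in the component $\sigma_n$. All these data have the same law before and after the change.

**Step 3: Decoupling the group.** Let $i\in\Gamma$ belong to component $c$. For each other $j\in\Gamma$, draw two independent vertices $X_{ij},X'_{ij}$ of the simplex around $Q_c$, using the barycentric coordinates of $x_i$ as probabilities. Both have mean $x_i$. For $i$ in the component $\sigma_n$, put $X_{ij}=X'_{ij}=x_i$.

Now draw each edge $i\to j$ inside $\Gamma$ with probability $g(X_{ij})\cdot r(X'_{ji})$. Each auxiliary variable is used once. Given the positions, these edges are therefore independent with the correct means.

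Let the *record* of $i$ consist of its edge indicators with nodes outside $\Gamma$, together with the variables $X_{ij},X'_{ij}$. The records are conditionally independent. The graph is generated from them by the same rule before and after the change.

Discard outcomes whose probability is identically zero. The record of a node in component $c$ then has the form required by Lemma 3.2. Its auxiliary variables add at most $C\beta n$ to the norm of the Fisher information, so for small $\beta$ the total is at most $nJ_c$.

The squared Hellinger distance is subadditive over independent records and dominates the squared total variation. The change therefore costs at most $(n\cdot n^{-1-\eta/3})^{1/2}+o(1)\to0$. Sum over the groups, and let $\eta\to0$. ∎

## 4 The obstruction at finite size

An arbitrary block model comes with no positions in $\Omega$ and no bound on its rank. We construct a test that forces it to supply positions, and then count them.

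Fix $\eta\in(0,1/10)$ and disjoint $\eta$-fine cubes $Q_1,Q_2,\dots$, finite in number. Put $\delta=(\log n)^{-2}$. Let $\mathcal F_c$ be the set of real Schwartz functions $F$ with $|F|\le1$ and spectrum in
$$\{\xi:\ \xi^\top I_c^{-1}\xi\le(1-6\eta)\,\omega_n^2\}.$$
For a signed measure $\sigma$, write $\|\sigma\|_c=\sup_{F\in\mathcal F_c}|\int F\,d\sigma|$. All estimates below are uniform in $F$.

### 4.1 Imitations contain cubature formulas

**Lemma 4.1 (Deconvolution).** Let $(1-2\eta)n\le m\le n$ and $F\in\mathcal F_c$. For a symmetric matrix $\Sigma\preceq(1+2\eta)I_c^{-1}$ of norm $O(1)$, define $F^\Sigma$ by
$$\widehat{F^\Sigma}(\xi)=e^{2\pi^2\xi^\top\Sigma\xi/m}\,\widehat F(\xi).$$

1. For large $n$, we have $\|F^\Sigma\|_\infty\le n^{1/2-\eta/3}$.
2. If $Y$ is the average of $m$ independent, uniformly bounded vectors and $m\operatorname{Cov}(Y)=\Sigma+O(\delta)$, then $\mathbb EF^\Sigma(Y)=F(\mathbb EY)+o(1)$.
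3. If $(Y,Y')$ is such an average in $\mathbb R^{2D}$ and $m\operatorname{Cov}((Y,Y'))=\operatorname{diag}(\Sigma,\Sigma')+O(\delta)$, with $\Sigma'$ satisfying the same conditions as $\Sigma$, then $\mathbb E[F^\Sigma(Y)F^{\Sigma'}(Y')]=F(\mathbb EY)F(\mathbb EY')+o(1)$.

The proof is in Appendix A.3.

**Proposition 4.2 (Cubature from an imitation).** Fix $K$ and $\varepsilon<1$. Suppose that, along a sequence $n\to\infty$, the model $W=W_n$ is an $\varepsilon$-imitation with at most $n^K$ blocks. Then there are

- maps $\Psi_c:[0,1]\to\mathbb R^D$ that are constant on blocks,
- pairwise disjoint unions of blocks $E_c$, and
- positive measures $\sigma_c$ carried by $\Psi_c(E_c)$,

such that
$$\big\|\sigma_c-\mu|_{Q_c}\big\|_c\to0,\qquad \operatorname{var}\Psi_c\le C\operatorname{Var}(W).$$
The constant $C$ depends only on $\mu$, $\varepsilon$ and the cubes.

*Proof.* **Step 1: The statistics.** Divide the nodes into $s=\lceil\delta^{-5}\rceil$ *anchors*, $\lceil\eta n\rceil$ *probes*, and $m$ remaining *references*. Let $H$ be the graph on the anchors.

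Whichever model produced the data, draw $\tilde x_1,\dots,\tilde x_s$ from the conditional law, under $\mu$, of the anchor positions given $H$. This is possible because every $H$ has positive probability under $\mu$. Let $\tilde G,\tilde R$ be the $s\times d$ matrices with rows $\tilde g_a,\tilde r_a$. For every other node $i$, define its *sketch* $z_i$ by rounding
$$\Big((\tilde R^\top\tilde R)^{-1}\sum_a\tilde r_aA_{ia},\ \ (\tilde G^\top\tilde G)^{-1}\sum_a\tilde g_aA_{ai}\Big)$$
to the grid $\delta^2\mathbb Z^D$. Let $\mathcal O$ consist of $H$, the $\tilde x_a$, and the sketches of the references.

For $z\in\mathbb R^D$ with nearest point $(g',r')$ in $\Omega$, define the $D\times2$ matrix
$$S_c(z)=I_c^{-1}\operatorname{diag}\Big(\frac{r'}{v(g_c\cdot r')},\ \frac{g'}{v(g'\cdot r_c)}\Big).$$
It is bounded, and continuous on $\Omega^\circ$. For probes $i,i'$, with $j$ running over the references, put
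$$Z^c_{ij}=S_c(z_j)\binom{A_{ij}}{A_{ji}},\qquad Y^c_i=\frac1m\sum_jZ^c_{ij},$$
$$\widehat C^c_{ii'}=\frac1m\sum_j(Z^c_{ij}-\bar Z^c_{ij})(Z^c_{i'j}-\bar Z^c_{i'j})^\top .$$
Here $\bar Z^c_{ij}$ is the average of $Z^c_{ij'}$ over references $j'$ with $z_{j'}=z_j$. The covariance predicted by the dot product model is
$$\Sigma_c(z)=\frac1m\sum_jS_c(z_j)\operatorname{diag}\big(v(g(z)\cdot r(z_j)),\ v(g(z_j)\cdot r(z))\big)S_c(z_j)^\top .$$

Let $c_0$ be half the least eigenvalue of the matrices $\int gg^\top d\mu$ and $\int rr^\top d\mu$. Fix $\gamma>0$ less than a quarter of every distance between two cubes. We make two checks.

- **(C1)** Both $\tilde G^\top\tilde G$ and $\tilde R^\top\tilde R$ are at least $c_0s\,\mathrm{Id}$. Also $\Sigma_c(z)\preceq(1+2\eta)I_c^{-1}$ for all $c$ and $z\in Q_c$.
- **(C2)** For all $c$ and all probes $i,i'$ with sketches in $Q_c$, we have $|Y_i^1-z_i|\le\gamma$ and $\|\widehat C^c_{ii'}-\mathbf 1_{i=i'}\Sigma_c(z_i)\|\le\delta$.

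Check (C1) depends only on $\mathcal O$. When it holds, sketches are bounded and take $O(\delta^{-2D})$ values. For $F\in\mathcal F_c$ we may then define
$$\Theta_{c,F}=\frac1{\lceil\eta n\rceil}\sum_{i\text{ probe}}\mathbf 1\{z_i\in Q_c\}\,F^{\Sigma_c(z_i)}(Y_i^c).$$

We record a concentration fact. Suppose that (C1) holds, and that some conditioning fixes the sketches and makes the columns $(A_{ij},A_{ji})_{i\text{ probe}}$ independent over $j$. Suppose $\mathbb EZ^c_{ij}$ varies by $O(\delta^2)$ among references with the same sketch. Then, with probability tending to one, simultaneously for all probes,
$$Y_i^c=\mathbb EY_i^c+o(\delta),\qquad \widehat C^c_{ii'}=m\operatorname{Cov}(Y_i^c,Y_{i'}^c)+o(\delta).\tag{2}$$
Indeed, the bias of the pooled covariance $\widehat C^c_{ii'}$ is $O(\delta^{-2D}/m+\delta^4)$. Changing one column changes either statistic by $O(1/m)$. McDiarmid's inequality and a union bound make all fluctuations smaller than $n^{-1/3}$.

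**Step 2: Behaviour under $\mu$.** In this step we freely discard events of probability $o(1)$.

Let $G,R$ hold the true anchor positions. Both these and the $\tilde x_a$ are i.i.d. samples from $\mu$, with the same joint law with $H$. So all four Gram matrices are at least $c_0s\,\mathrm{Id}$. An $s\times s$ matrix with independent, bounded, centred entries has operator norm $O(\sqrt s)$ with probability tending to one [18, Theorem 4.4.5]. Comparing both products with the adjacency matrix of $H$ gives
$$\|GR^\top-\tilde G\tilde R^\top\|=O(\sqrt s).$$

Put
$$M=(\tilde R^\top\tilde R)^{-1}\tilde R^\top R,\qquad M'=(\tilde G^\top\tilde G)^{-1}\tilde G^\top G,\qquad T=\operatorname{diag}(M,M').$$
Multiplying the last estimate by $\tilde R(\tilde R^\top\tilde R)^{-1}$, and its transpose by $\tilde G(\tilde G^\top\tilde G)^{-1}$, gives
$$GM^\top=\tilde G+O(1),\qquad RM'^\top=\tilde R+O(1).$$
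Hence $G(M^\top M'-\mathrm{Id})R^\top=O(\sqrt s)$, so $M^\top M'=\mathrm{Id}+O(s^{-1/2})$. In particular $T$ and $T^{-1}$ are bounded. Also $\sum_a|Tx_a-\tilde x_a|^2=O(1)$, and therefore $T_*\mu\to\mu$ weakly.

The unrounded sketch of a node at $x$ has conditional mean $Tx$. Since $s\delta^4\ge\log^2n$, Hoeffding's inequality gives
$$z_i=Tx_i+O(\delta^2)\quad\text{except with probability }e^{-c_1\log^2n}.\tag{3}$$
So (3) holds for all references, and the empirical law of their sketches converges to $\mu$. By fineness, the limit of $\Sigma_c(z)$ is at most $(1+\eta)I_c^{-1}$, and convergence is uniform on $Q_c$. Thus (C1) holds.

Condition on $\mathcal O$ and on the positions of anchors and references. The probes are now i.i.d. For a probe satisfying (3),
$$g_i\cdot r_j=g(z_i)\cdot r(z_j)+O(\delta^2),$$
and likewise for the reverse edge. Given its position and sketch, we therefore have
$$m\operatorname{Cov}(Y_i^c)=\Sigma_c(z_i)+O(\delta^2),\qquad \mathbb EY_i^c=T_cx_i,$$
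where $T_c=m^{-1}\sum_jS_c(z_j)\operatorname{diag}(r_j^\top,g_j^\top)$. Moreover
$$T_c=\Big[\frac1m\sum_jS_c(z_j)\operatorname{diag}\big(r(z_j)^\top,g(z_j)^\top\big)\Big]T+O(\delta^2)=T+o(1),$$
because the bracket tends to $I_c^{-1}I_c$. Distinct probes are conditionally independent, so (2) gives (C2).

By Lemma 4.1, estimate (3), and $\mu(\partial Q_c)=0$,
$$\mathbb E\Theta_{c,F}=\int_{T^{-1}Q_c}F(T_cx)\,\mu(dx)+o(1)=\int_{Q_c}F\,d\mu+o(1).$$
To see the second equality, pass to any subsequence along which $T\to T_0$. Then $T_0$ is invertible and preserves $\mu$. Linear changes of variable act continuously on $L^1$, so the image under $T_c$ of $\mu|_{T^{-1}Q_c}$ converges to $\mu|_{Q_c}$ in total variation.

Finally, fix $\zeta>0$. Part 1 of Lemma 4.1 and Hoeffding's inequality give, conditionally and for large $n$,
$$\Pr\Big(\Big|\Theta_{c,F}-\int_{Q_c}F\,d\mu\Big|>\zeta/3\Big)\le2\exp(-c_2n^{2\eta/3}).\tag{4}$$

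**Step 3: Behaviour under $W$.** Condition on $\mathcal O$ and on the blocks of the anchors, and suppose (C1) holds. Let $\pi_z$ be the law of a uniform label given that its sketch is $z$. The references then have independent labels, with laws $\pi_{z_j}$. The *types* $(u_i,z_i)$ of the probes are i.i.d.

Given the types as well, the columns are independent, and columns with the same sketch have the same law. Thus (2) applies, and $\mathbb EY_i^c=\Psi_c(u_i)$, where
$$\Psi_c(u)=\frac1m\sum_jS_c(z_j)\int\binom{W(u,u')}{W(u',u)}\,\pi_{z_j}(du').\tag{5}$$
The conditional covariances depend only on the types involved.

Call a type $(u,z)$ with $z\in Q_c$ *bad* if
$$|\Psi_1(u)-z|>2\gamma\quad\text{or}\quad\|m\operatorname{Cov}(Y_i^c)-\Sigma_c(z)\|>2\delta .$$
Call a pair of types with sketches in the same $Q_c$ *bad* if $\|m\operatorname{Cov}(Y_i^c,Y_{i'}^c)\|>2\delta$ for distinct probes of these types.

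Let $\sigma_c$ be the law of $\Psi_c(u_i)$, restricted to the event that $z_i\in Q_c$ and the type is not bad. Let $E_c$ be the set of labels occurring in such types. The $E_c$ are disjoint by the choice of $\gamma$.

There are two cases.

- Bad types or bad pairs have probability greater than $(\log n)/n$. Then one occurs among the probes with probability tending to one, as is seen by dividing them into disjoint pairs. By (2), check (C2) then fails with probability tending to one.
- Both probabilities are at most $(\log n)/n$. Then bad types, bad pairs and diagonal terms contribute $O(n^{-2\eta/3}\log n)$ to the first two moments of $\Theta_{c,F}$. Parts 2 and 3 of Lemma 4.1 give $\mathbb E\Theta_{c,F}=\int F\,d\sigma_c+o(1)$ and $\mathbb E\Theta_{c,F}^2=(\int F\,d\sigma_c)^2+o(1)$.

In either case, uniformly in the conditioning,
$$\Pr\Big(\text{(C2) holds and }\Big|\Theta_{c,F}-\int F\,d\sigma_c\Big|>\zeta/3\Big)\to0.\tag{6}$$

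**Step 4: The test.** Given $\mathcal O$, the measures $\sigma_c$ depend only on the blocks of the anchors. At most $n^{Ks}$ assignments of blocks are compatible with $\mathcal O$. For each assignment with
$$\Delta:=\max_c\big\|\sigma_c-\mu|_{Q_c}\big\|_c>\zeta,$$
choose a *witness* $(c,F)$ satisfying $|\int F\,d\sigma_c-\int_{Q_c}F\,d\mu|>\zeta$.

Accept the graph if (C1) and (C2) hold and $|\Theta_{c,F}-\int_{Q_c}F\,d\mu|\le\zeta/3$ for every witness. The logarithm of the number of witnesses is $O(\log^{11}n)$. By Step 2 and (4), the test accepts with probability tending to one under $\mu$. It therefore accepts with probability at least $1-\varepsilon-o(1)$ under $W$.

Apply (6) to the witness of the true assignment. It shows that, under $W$, acceptance together with $\Delta>\zeta$ has probability $o(1)$. So (C1) and $\Delta\le\zeta$ hold together with probability at least $1-\varepsilon-o(1)$.

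The average of the random measure $\pi_{z_j}$ is the uniform law. Hence (5) gives $\mathbb E\sum_c\operatorname{var}\Psi_c\le C'\operatorname{Var}(W)$. By Markov's inequality, some realization has both $\Delta\le\zeta$ and
$$\sum_c\operatorname{var}\Psi_c\le\frac{2C'}{1-\varepsilon}\operatorname{Var}(W).$$
Letting $\zeta\to0$ sufficiently slowly completes the proof. ∎

### 4.2 Counting the blocks

**Lemma 4.3 (Size of an approximate cubature).** Let $f_0\ge0$ be integrable and nonzero. Let $\sigma_\omega$ be finite positive measures, with $\omega\to\infty$ along a sequence. Suppose that $\int F\,d\sigma_\omega-\int Ff_0\to0$ uniformly over real Schwartz functions with $|F|\le1$ and spectrum in $\{|\xi|\le\omega\}$.

1. If $\sigma_\omega$ consists of $N_\omega$ atoms, then $\liminf N_\omega/\omega^D\ge\alpha_D\operatorname{Leb}\{f_0>0\}$.
2. If $\sigma_\omega$ is carried by a curve of length $\ell_\omega$, then $\liminf\ell_\omega/\omega^{D-1}>0$.

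*Proof.* For a Schwartz function $\varphi$ with spectrum in the unit ball, put
$$\varphi^\omega(x)=\omega^D\int\varphi(\omega(y-x))\,\sigma_\omega(dy).$$
Then
$$\varphi^\omega\to f_0\int\varphi\quad\text{in }L^1.\tag{7}$$
Indeed, testing against bounded, compactly supported functions of $x$ shows that replacing $\sigma_\omega$ by $f_0\,dy$ costs $o(1)$ in $L^1$. After this replacement, (7) is the usual convergence of approximate identities.

Fix $\beta\in(0,1/2)$ and a Schwartz function $\psi\ge0$ with $\|\psi\|_2=1$ and spectrum in $\{|\xi|\le\beta\}$.

*Part 1.* Let $h$ be admissible for $\alpha_D$, and put $h_\beta(\xi)=h(\xi/(1-\beta))$. Write $\sigma_\omega=\sum_aw_a\delta_{y_a}$. For a point $x$, set
$$\psi_a=\psi(\omega(y_a-x)),\qquad b_a=\omega^Dw_a\psi_a,\qquad \tau_x=\sum_ab_a\delta_{\omega(y_a-x)}.$$
The two sign conditions on $h$ give
$$\widehat h_\beta(0)\sum_ab_a^2\le\iint\widehat h_\beta(y-y')\,d\tau_x(y)\,d\tau_x(y')\le\int_{|\xi|\le1-\beta}h_\beta\,|\widehat\tau_x|^2 .\tag{8}$$

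Apply (7) to $\psi^2$, and to $\psi(y)e^{-2\pi i\xi\cdot y}$ for $|\xi|\le1-\beta$. By dominated convergence, the latter limit also holds in $L^1(dx\,d\xi)$. Start with a subsequence realizing the lower limit of $N_\omega/\omega^D$. Along a further subsequence, for almost every $x$,
$$\sum_ab_a\psi_a\to f_0(x),\qquad \widehat\tau_x(\xi)\to f_0(x)\widehat\psi(\xi),$$
the second limit holding at $\xi=0$ and at almost every $|\xi|\le1-\beta$.

Since $|\widehat\tau_x|\le\widehat\tau_x(0)$ and $|h|\le h(0)$, the right side of (8) has limit at most $h(0)f_0(x)^2$. Now use $(\sum b_a\psi_a)^2\le\sum b_a^2\sum\psi_a^2$. For almost every $x$ with $f_0(x)>0$, it gives
$$\liminf\sum_a\psi_a^2\ge(1-\beta)^D\,\widehat h(0)/h(0).$$
The integral of $\sum_a\psi_a^2$ over $x$ is $N_\omega/\omega^D$. Apply Fatou's lemma, let $\beta\to0$, and optimize over $h$.

*Part 2.* Choose $L$ so that three quarters of the integral of $\psi$ lies in $\{|y|\le L\}$. Then at least three quarters of the integral of $\psi^\omega$ lies within distance $L/\omega$ of the curve. By (7), this neighbourhood eventually carries half the mass of $f_0$. Its volume is therefore bounded below. It is also at most $C(\ell_\omega\omega+1)\omega^{-D}$. ∎

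**Theorem 4.4 (Packing obstruction).** For every $\mu$ with a density and every $\varepsilon\in(0,1)$,
$$\liminf_{n\to\infty}k_n(\varepsilon)/\omega_n^D\ge\alpha_D\operatorname{Vol}(\mu).$$

*Proof.* Lemma 3.1 with $\sigma=\mu$ gives $k_n(\varepsilon)=O(\omega_n^D)$. So Proposition 4.2 applies to optimal imitations.

For each cube of positive $\mu$-mass, apply part 1 of Lemma 4.3 in the coordinates $I_c^{1/2}x$, with $\omega=\sqrt{1-6\eta}\,\omega_n$. The number of blocks in $E_c$ is at least
$$\Big((1-6\eta)^d\alpha_D\sqrt{\det I_c}\,\operatorname{Leb}(Q_c\cap\{f>0\})-o(1)\Big)\omega_n^D .$$
The $E_c$ are disjoint, so these bounds add. Let the cubes exhaust $\Omega^\circ$, and then let $\eta\to0$. ∎

The proof also shows that $\operatorname{Vol}(\mu)$ is always finite.

## 5 The thresholds

### 5.1 Number of blocks

**Theorem 5.1 (Sharp threshold).** For every $\mu$ with a density and every $\varepsilon\in(0,1)$, we have $k_n(\varepsilon)\asymp(n\log n)^d$. If $\mu$ is regular and $d\in\{1,4,12\}$, then
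$$k_n(\varepsilon)\sim\lambda_{2d}\operatorname{Vol}(\mu)\Big(\frac{n\log n}{4\pi^2}\Big)^d .$$

*Proof.* The order follows from Lemma 3.1 and Theorem 4.4. The asymptotic follows from Theorems 3.3 and 4.4 and equation (1). ∎

| $d$ | Lattice in $\mathbb R^{2d}$ | Asymptotic value of $k_n(\varepsilon)/\operatorname{Vol}(\mu)$ |
|---|---|---|
| $1$ | triangular | $\sqrt3\,n\log n/8\pi^2$ |
| $4$ | $E_8$ | $(n\log n/8\pi^2)^4$ |
| $12$ | Leech | $(n\log n/16\pi^2)^{12}$ |

**Interpretation.** The constant does not depend on $\varepsilon$. With any fixed fraction fewer blocks, the total variation distance of every block model from the IDPG tends to one. With any fixed fraction more, some block model has distance tending to zero. In these dimensions, allowing arbitrary rank gives no first-order saving over placing atoms in $\Omega$.

### 5.2 Variation

**Theorem 5.2 (Least variation).** For every $\mu$ with a density and every $\varepsilon\in(0,1)$,
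$$V_n(\varepsilon)\asymp(n\log n)^{d-1/2}.$$

*Proof.* Lemma 3.1 gives an imitation with $k=O(\omega_n^D)$ atoms. Any $k$ points of $[0,1]^D$ lie on a path of length at most $C_Dk^{1-1/D}$ [19]. Order the blocks along such a path. The resulting digraphon has variation at most twice that length, which is $O(\omega_n^{D-1})$.

Conversely, let $W$ be an $\varepsilon$-imitation. We may assume $\operatorname{Var}(W)\le n^d$, since otherwise there is nothing to prove. Average $W$ over the grid formed by $n^{d+3}$ equal intervals. This does not increase the variation, and it changes $W$ by at most $n^{-3}$ in $L^1$. Hence it changes $P_n(W)$ by at most $1/n$ in total variation.

Apply Proposition 4.2 to the averaged model, with $(1+\varepsilon)/2$ in place of $\varepsilon$ and a single cube of positive $\mu$-mass. The measure $\sigma_1$ is carried by a polygonal curve of length at most $C\operatorname{Var}(W)$. Part 2 of Lemma 4.3 gives $\operatorname{Var}(W)\ge c_3\,\omega_n^{D-1}$ for some $c_3>0$ and all large $n$. ∎

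### 5.3 Poisson populations

Give both models $N\sim\operatorname{Poisson}(\Lambda)$ nodes. Their distance is then the average over $N$ of the fixed-size distances. These are nondecreasing in $n$, since nodes can be deleted. Moreover $|N-\Lambda|\le\Lambda^{2/3}$ with probability tending to one. Theorems 3.3, 4.4, 5.1 and 5.2 therefore hold with $\Lambda$ in place of $n$.

## 6 An ecological reading

In the food webs of [1], a species is a cloud of individuals in a latent space with $d=4$. Suppose we insist instead on species whose members are identical. Under perennial sampling, reproducing the network of individuals takes asymptotically
$$\operatorname{Vol}(\mu)\,(\Lambda\log\Lambda/8\pi^2)^4$$
such species. This is achieved by placing them locally on a linear image of $E_8$. The number far exceeds the population size, so almost none of these species appears in a given sample. The observed nodes nevertheless reveal, collectively, whether the list of possible positions is too coarse.

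The ephemeral rule of [1] behaves differently. It samples disjoint pairs and evaluates four possible edges within each pair, including the two loops. The law of a pair depends only on the moments of $\mu$ of degree at most two in each of $g$ and $r$. By Tchakaloff's theorem (see Appendix A.1), $\binom{d+2}{2}^2$ species reproduce the graph exactly, for every $\Lambda$.

## 7 Discussion and future directions

We have turned the dimensional obstruction of [1] into a quantitative statement at each graph size. Several questions remain open.

- **Other dimensions.** For $d\notin\{1,4,12\}$ and regular $\mu$, we only place the leading constant between $\alpha_{2d}$ and $\lambda_{2d}$. We have not proved that the limit exists. The 20-dimensional configuration in [12] suggests that lattices may not always be optimal.
- **Structure of optimal imitations.** For $d=4$, must every nearly optimal block model look locally like $E_8$? The uniqueness theorem of [12] is a natural starting point.
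- **Unknown competitors.** Our test depends on the block model it is meant to expose. A single test against all $k$-block models may have a lower threshold.
- **Finite lifetimes.** The intermediate regime of [1] lies between the bounded ephemeral answer and the perennial one. We have not determined its cost of imitation.

## Appendix A: Derivations of the analytic estimates

### A.1 Moment matching (Lemma 3.1)

We use Tchakaloff's theorem in the following form [20]. Given a finite positive measure on a compact set and a $k$-dimensional space of polynomials containing the constants, some positive measure with at most $k$ atoms in that set gives the same integrals on that space.

Lift $\sigma$ to $[0,\pi/2]^D$ by the inverse of $\Phi$ on $\Omega^\circ$. Tile $\mathbb R^D$ by cubes of side $b=\sqrt{(\log n)/n}$. At most $(|Z|_\Phi+o(1))b^{-D}$ of them carry mass.

In each cube, replace the lifted measure by at most $\binom{q+D}{D}$ atoms with the same moments up to degree $q=\lceil C_0\log n\rceil$. Let $\sigma_n$ be the image of the result under $\Phi$. The mass, the number of atoms and the weak convergence are as claimed, provided $C_0$ depends only on $d$.

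Fix all positions but one, and place the remaining node at $\Phi(\theta)$. Each of its edges has a probability $p(\theta)$ that is entire and takes values in $[0,1]$ on $\mathbb R^D$. Its second derivatives are uniformly bounded on $|\operatorname{Im}\theta|\le1$.

A non-negative function on $\mathbb R^D$ with bounded Hessian satisfies $|\nabla p|^2\le Cp$. For real $\theta$ and $|y|\le1$, it follows that
$$|p(\theta+iy)|\le\sqrt{p^2+(y\cdot\nabla p)^2}+C|y|^2\le p(\theta)+C'|y|^2 .$$
The same bound holds for $1-p$. Thus the probability $F(\theta)$ of any event satisfies
$$|F(\theta+iy)|\le\prod_{\text{edges at the node}}\big(|p(\theta+iy)|+|1-p(\theta+iy)|\big)\le e^{C''n|y|^2}.$$

Let $\theta$ lie in a tile with centre $\theta_0$. The function $t\mapsto F(\theta_0+t(\theta-\theta_0))$ is bounded by $n^{C_1}$ on the complex disc $|t|\le2$, with $C_1$ depending only on $d$. By Cauchy's estimate, $F$ is within $n^{C_1}2^{-q}$ of its degree-$q$ Taylor polynomial on that tile. For suitable $C_0$ this is at most $n^{-2}$.

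Changing the law of one position from $\mu$ to $\mu-\sigma+\sigma_n$ therefore changes the probability of any event by at most $2n^{-2}$. Change all $n$ positions in turn. ∎

### A.2 Lattice smoothing (Lemma 3.2)

Poisson summation gives
$$p'_a-p_a=\sum_{\xi\in\mathcal L^*\setminus\{0\}}e^{2\pi i\xi\cdot\tau}\int wG_a,\qquad G_a(z)=L_a(z)e^{-2\pi i\xi\cdot z}.$$
For each $\xi$, put
$$t=2\pi\sqrt{\xi^\top J^{-1}\xi/n},\qquad y=2\pi J^{-1}\xi/n .$$
Then $2\pi\xi\cdot y=n\,y^\top Jy=t^2$ and $|y|\le Ct/\sqrt n$. By hypothesis, $t\ge t_0:=\sqrt{(1+\eta)\log n}$.

A real affine function $\ell$ satisfies $|\ell(x-isy)|^2=\ell(x)^2+s^2(y\cdot\nabla\ell)^2$. Let $J_j(x)$ be the Fisher information of observation $j$. For $x\in Q$ and $s\in[0,1]$, we obtain
$$\sum_a\frac{|G_a(x-isy)|^2}{L_a(x)}=e^{-2st^2}\prod_j\big(1+s^2y^\top J_j(x)y\big)\le e^{-st^2}.\tag{9}$$
By Cauchy–Schwarz, also $\sum_a|G_a(x-isy)|\le e^{-st^2/2}$.

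We now shift the contour. Let $\partial=-iy\cdot\nabla$ and $q=D+2$. Differentiate
$$s\mapsto\sum_{l=0}^q\frac{s^l}{l!}\int(\partial^lw)(x)\,G_a(x-isy)\,dx$$
and integrate by parts in $x$. The sum telescopes, and integration over $s\in[0,1]$ gives
$$\int wG_a=\sum_{l=0}^q\frac1{l!}\int(\partial^lw)(x)\,G_a(x-iy)\,dx+\int_0^1\frac{s^q}{q!}\int(\partial^{q+1}w)(x)\,G_a(x-isy)\,dx\,ds .$$

Call the $l=0$ term $b_a(\xi)$ and the rest $e_a(\xi)$. Cauchy–Schwarz and (9) give
$$\sum_a\frac{|b_a(\xi)|^2}{p_a}\le e^{-t^2}.$$
Since $\int_0^1s^qe^{-st^2/2}ds\le Ct^{-2q-2}$, we also have
$$\sum_a|e_a(\xi)|\le Cn^{-1/2}t^qe^{-t^2/2}+C(t\sqrt n)^{-q-1}.$$

Dual vectors are $t_0$-separated in the norm $t$, so at most $(2k+1)^D$ of them have $t\le kt_0$. Sum over $\xi$, using Minkowski's inequality for the first bound. This gives $p'_a-p_a=b_a+e_a$ with
$$\sum_a\frac{|b_a|^2}{p_a}\le Cn^{-1-\eta},\qquad \sum_a|e_a|\le Cn^{-1-\eta/2}(\log n)^{q/2}+Cn^{-5/2}.$$
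Finally,
$$(\sqrt{p_a}-\sqrt{p'_a})^2\le\min\Big\{\frac{(p'_a-p_a)^2}{p_a},\ |p'_a-p_a|\Big\}\le\frac{4|b_a|^2}{p_a}+2|e_a| .$$
Summing over $a$ proves the lemma. ∎

### A.3 Deconvolution (Lemma 4.1)

Choose a smooth cutoff $\chi$ equal to one on $\{\xi^\top I_c^{-1}\xi\le1-6\eta\}$ and supported in $\{\xi^\top I_c^{-1}\xi\le1-5\eta\}$. A smooth Fourier multiplier $\Xi$ acts on $F\in\mathcal F_c$ as convolution with a kernel whose $L^1$ norm is at most
$$C\,\big\|\chi(\cdot)\,\Xi(\omega_n\,\cdot)\big\|_{C^{D+1}}.\tag{10}$$

For part 1, the exponent of the rescaled multiplier is, on the support of $\chi$, at most
$$\frac{(1+2\eta)(1-5\eta)}{1-2\eta}\cdot\frac{\log n}2\le\frac{1-\eta}2\log n .$$
Each derivative costs a factor $O(\log n)$. So (10) is $O(n^{(1-\eta)/2}\log^{D+1}n)$, which proves the bound.

For part 2, expand the logarithm of the characteristic function of each centred summand. For complex $\xi$ with $|\xi|\le C\omega_n$,
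$$\mathbb Ee^{2\pi i\xi\cdot Y}=\exp\big(2\pi i\xi\cdot\mathbb EY-2\pi^2\xi^\top\Sigma\xi/m+\vartheta(\xi)\big),$$
where $\vartheta$ is holomorphic and
$$|\vartheta|=O(\delta\omega_n^2/m+\omega_n^3/m^2)=O(1/\log n).$$
Hence $\mathbb EF^\Sigma(Y)-F(\mathbb EY)$ is the result of applying the multiplier $e^\vartheta-1$ to $F$ and evaluating at $\mathbb EY$. By Cauchy's estimates and (10), it is $O(1/\log n)$.

Part 3 follows from the same argument in $\mathbb R^{2D}$, applied to $F\otimes F$ with the cutoff $\chi\otimes\chi$. ∎
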